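# The Number of Steps of the Herzel–Recchioni–Zirilli Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The method of Herzel, Recchioni and Zirilli solves a linear program by applying the linearly implicit Euler scheme to a system of o.d.e. For an explicit, very conservative stepsize rule, we determine its number of steps on every problem in Karmarkar's canonical form, degenerate or not. The count is exact up to an additive term polynomial in the number $n$ of variables and in a circuit imbalance bound $\kappa$ for the constraints. Up to this term, on every feasible polytope of dimension $d$, the worst cost vector requires $d\log_2(1+d^{-1}\log_2(1/\varepsilon))$ steps to reduce the gap by the factor $\varepsilon$. We also construct nondegenerate problems with $\kappa=8$ on which all stepsizes that keep the iterates positive require $\Omega(\sqrt n)$ steps to reach a fixed accuracy.

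## 1. INTRODUCTION

Let $e=(1,\dots,1)^T\in\mathbb R^n$ and $[n]=\{1,\dots,n\}$. Products, quotients and inequalities of vectors are taken componentwise, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. We consider the problem in Karmarkar's canonical form

$$\text{minimize } c^Tx\quad\text{over}\quad P=\{x:\ Ax=0,\ e^Tx=1,\ x\ge0\},\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $Ae=0$. Let $M$ be $A$ with the row $e^T$ appended, $L$ the row space of $M$, and $P^\circ$ the set of positive points of $P$. We assume that $d=\dim P=n-m-1\ge1$, and that $c\notin L$, so that the objective is not constant. The gap is $g(x)=c^Tx-\min_{y\in P}c^Ty$.

For $w>0$ and $W=\operatorname{Diag}(w)$, let $\Pi_w=M^T(MWM^T)^{-1}MW$ be the weighted projection onto $L$. S. Herzel, M. C. Recchioni and F. Zirilli [1] introduced a vector field which on $P^\circ$ is

$$f(x)=-x\,s(x),\qquad s(x)=c-\Pi_xc.\tag{1.2}$$

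With $J$ the Jacobian of $f$, their method is

$$x^0=e/n,\qquad [I-h_kJ(x^k)](x^{k+1}-x^k)=h_kf(x^k),\qquad x^{k+1}-x^k\in\ker M.\tag{1.3}$$

We write $g_k=g(x^k)$. For $0<\varepsilon<1$, let $N(c,\varepsilon)$ be the least $k$ with $g_k\le\varepsilon g_0$.

In [1] the stepsizes are $h_k=\alpha_k/\|f(x^k)\|$, with $\alpha_k$ bounded above and away from zero. Quadratic convergence is proved for starting points near a unique nondegenerate minimizer. The authors expected the number of steps for a given accuracy to be nearly independent of $n$. Their ten test problems, with 54 to 543 variables, took between 11 and 21 steps.

Schemes such as (1.3) are now called pseudo-transient continuation. C. T. Kelley and D. E. Keyes [2] and K. R. Fowler and Kelley [3] proved global convergence theorems for them under stability and nonsingularity hypotheses, with constants depending on the problem. The trajectory of (1.2) is the path of entropic regularization, and its convergence has been studied in [4–6]. For the closely related Physarum dynamics, the bounds for the explicit Euler scheme in [7, 8] are polynomial in the magnitude of $c$ and in $1/\varepsilon$ or the inverse gap between vertices. Implicit schemes with growing stepsizes are used computationally in [9].

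Among interior point methods, the layered least squares algorithm of S. A. Vavasis and Y. Ye [10] has a step count depending only on the constraint matrix. R. D. C. Monteiro and T. Tsuchiya [11] proved the bound $O(n^2\log\log(1/\varepsilon)+n^{3.5}\log(\bar\chi^*+n))$ for the Mizuno–Todd–Ye algorithm, where $\bar\chi^*$ is a condition number of that matrix. We know of no published bound of this kind for a discretization of (1.2).

The ratios of the reduced costs play the role of stiffness ratios for (1.2), and implicit schemes are meant to be insensitive to stiffness. This suggests two questions:

(i) Can the number of steps of (1.3) be bounded independently of $c$, and how does the dimension enter the dependence on $\varepsilon$?

(ii) Can any choice of stepsizes make the number of steps for a given accuracy independent of $n$?

To state the answers, let $\kappa\ge1$ be a number with two properties:

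- every entry of $M_B^{-1}M$ has modulus at most $\kappa$, for every invertible submatrix $M_B$ of $m+1$ columns;
- every nonzero component of a vertex of $P$ is at least $1/(n\kappa)$.

The larger of the circuit imbalance measures [12] of $A$ and $M$ is such a number. Put

$$K=100\,n\kappa,\qquad \gamma=K^{-28},\qquad\alpha=\exp(-K^{12}),$$

and consider the rule

$$h_k=\max\{(1+\gamma)h_{k-1},\ \alpha/\|f(x^k)\|\},\qquad h_{-1}=0.\tag{1.4}$$

We will see that it belongs to the class considered in [1].

Our answer to (i) is that, with this rule and without any nondegeneracy assumption,

$$\Bigl|\max_cN(c,\varepsilon)-d\log_2\Bigl(1+\frac{\log_2(1/\varepsilon)}{d}\Bigr)\Bigr|\le K^{41}\tag{1.5}$$

for every $A$ and $\varepsilon$. Thus the coefficient of $\log_2\log_2(1/\varepsilon)$ is exactly the dimension of $P$. More precisely, we determine $N(c,\varepsilon)$ for each $c$ to within $K^{41}$.

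The answer to (ii) is negative for all stepsizes that keep the iterates positive: $\Omega(\sqrt n)$ steps may be needed for $\varepsilon=1/60$.

The constants in (1.4) and (1.5) have not been optimized and are not practical. Our additive term is polynomial in $\kappa$, whereas the bounds of [10, 11] are logarithmic in their condition numbers. We therefore do not propose (1.4) as a faster way to solve general linear programs.

In Section 2 we collect the linear algebra and introduce a distinguished dual solution $u$. In Section 3 we show that $x_i^k$ decays essentially like the implicit Euler solution of the scalar equation $\dot x_i=-u_ix_i$, with errors bounded independently of $c$. The grouping of variables used there is in the spirit of the layers of [10, 11]. In Section 4 we count the steps, and in Section 5 we answer (ii).

## 2. PROJECTIONS, THE IMPLICIT STEP AND THE DUAL CENTROID

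A *basis* of $E\subset[n]$ is a maximal subset of $E$ whose columns in $M$ are independent. For $U\subset[n]$, let $y_U$ be the vector $y$ with its components outside $U$ replaced by zero.

We use two standard facts [12, Lemma 2.1, Propositions 3.1 and 3.14]. Every nonzero vector of $L$ is a sum of vectors of $L$ of minimal support which agree with it in sign on their supports. The ratio of two nonzero components of such a minimal vector has modulus at most $\kappa$.

**LEMMA 2.1.** *Let $w>0$. Then:*

(i) $|(\Pi_w)_{ij}|\le\kappa\min\{1,w_j/w_i\}$.

(ii) *If $My=0$ and $\emptyset\ne U\ne[n]$, then*

$$|(\Pi_w(y_U/w))_i|\le(n\kappa)^2\,\frac{\max_{j\in U}|y_j|}{\max\{w_i,\ \min_{l\notin U}w_l\}}.$$

*Proof.* By Dikin's formula (see [13]), $\Pi_w$ is a convex combination of the maps $v\mapsto(M_B^{-1}M)^Tv_B$, where $B$ runs over the bases of $[n]$. Hence its entries are bounded by $\kappa$. Since $W\Pi_w$ is symmetric, (i) follows.

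For (ii), the vector $My_U$ lies in the span of the columns outside $U$. Express it in a basis of $[n]\setminus U$. This gives $y'$, vanishing on $U$, with $My'=My_U$ and $|y'_l|\le n\kappa\max_{j\in U}|y_j|$. Now $\Pi_w(y_U/w)=\Pi_w(y'/w)$, and we apply (i). ∎

**LEMMA 2.2.** *Let $x\in P^\circ$, $h>0$ and $\sigma=e+hs(x)$. If $\sigma>0$, the step (1.3) from $x$ has the unique solution*

$$x^+=xz/\sigma,\qquad z=\Pi_{x/\sigma}\,\sigma.$$

*Proof.* The field $f$ takes values in $\ker M$, and $s(x)\in c+L$. So for $p\in\ker M$ we have $Jp\in\ker M$ and $Jp+sp\in xL$. Since $\ker M\cap xL=\{0\}$, the equation $p-hJp=hf$ is equivalent to $\sigma p+hxs\in xL$. As $e\in L$, this means that $\sigma(x+p)=xz$ for some $z\in L$. The condition $Mp=0$ becomes $M((x/\sigma)(z-\sigma))=0$, which determines $z$. ∎

The vector in the next lemma is the centroid of the dual optimal face that appears in [4]. Property (b) is the analogue of E. Kohlberg's criterion for the nucleolus [14].

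**LEMMA 2.3.** *There is exactly one $u\in c+L$, $u\ge0$, with the following properties, where $E_0=\{i:u_i=0\}$:*

(a) *Some $x^*\in P$ has support $E_0$.*

(b) *If $0\ne\ell\in L$ vanishes on $E_0$, then $\ell$ takes both signs among those indices of its support at which $u$ is least.*

*Moreover, $g(x)=u^Tx$ on $P$, one can choose $x^*_i\ge1/(n^2\kappa)$ on $E_0$, and $u$ has at most $d$ distinct positive values.*

*Proof.* The dual optimal slacks are the vectors $u\in c+L$, $u\ge0$, with $u^Tx=g(x)$ on $P$. They form a nonempty compact set. Choose one whose increasing rearrangement is lexicographically greatest. It has the fewest zeros, so (a) follows from the existence of a strictly complementary pair. If (b) failed, one of $u\pm t\ell$ would be an optimal slack with a greater rearrangement, for small $t>0$.

Property (a) implies that $u$ is an optimal slack and $x^*$ is a minimizer. Hence two vectors $u,u'$ as in the statement have the same zeros. Suppose $\ell=u'-u\ne0$. By symmetry, assume that the least value taken by $u$ or $u'$ on the support of $\ell$ is taken by $u$. By (b), $u'$ takes a smaller value there, a contradiction.

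For the bound on $x^*$, average at most $n$ optimal vertices whose supports cover $E_0$.

Finally, let $\lambda>0$ be a value of $u$. By (b), no $\ell\in L$ equals $1$ where $u_i=\lambda$ and $0$ where $u_i<\lambda$. So adding the columns with $u_i=\lambda$ to those with $u_i<\lambda$ increases the nullity. The nullity of $M$ is $d$. ∎

From now on $u$, $E_0$ and $x^*$ are as in Lemma 2.3.

**LEMMA 2.4.** *For $x\in P^\circ$ we have $g(x)\min_{i\in E_0}x_i\le\|f(x)\|\le Kg(x)$.*

*Proof.* We have $s-u\in L$ and $s^Tx=-e^Tf=0$. Hence

$$g(x)=s^T(x-x^*)=-s^Tx^*\le\max_{i\in E_0}|s_i|,$$

which gives the first inequality. Since $s=u-\Pi_xu$, Lemma 2.1(i) gives $|f_i|\le x_iu_i+\kappa g(x)$, and the second follows. ∎

**DEFINITION 2.5.** For $E\subset[n]$ and $R>0$, let $Q(E,R)$ be the convex hull of the vectors $v\in L$ that satisfy $|v_i|\le R$ on some basis of $E$.

Thus $Q(\emptyset,R)=L$. Whether $v\in L$ belongs to $Q(E,R)$ depends only on $v_E$, and

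$$v\in Q(E,R)\quad\Longrightarrow\quad|v_i|\le n\kappa R\ \text{ for } i\in E.\tag{2.1}$$

The next lemma will allow us to pass through many groups of variables while paying the factor $n\kappa$ only once.

**LEMMA 2.6.** *Let $H\subset E$ and $v\in Q(H,R)\setminus Q(E,R)$. Then there is $\ell\in L$ with $\ell_H=0$ and $\ell_E\ne0$, whose nonzero components have moduli in $[1,\kappa]$, such that for $i\in E$*

$$\ell_i>0\Rightarrow v_i>R,\qquad \ell_i<0\Rightarrow v_i<-R.\tag{2.2}$$

*Proof.* Consider the vectors $v'\in L$ with $v'_H=v_H$ such that, for $i\in E\setminus H$,

$$v'_i\ge R\ \text{ if } v_i>R,\qquad v'_i\le-R\ \text{ if } v_i<-R,\qquad v'_i=v_i\ \text{ otherwise}.$$

Their restrictions $v'_E$ form a polyhedron $Z$ containing $v_E$. If $Z$ is unbounded, a recession direction gives $\ell\in L$ with $\ell_H=0$, $\ell_E\ne0$ and (2.2). A suitably scaled term of its decomposition into vectors of minimal support has all the required properties.

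Suppose that $Z$ is bounded, and let $v'_E$ be a vertex. The columns indexed by $H$ and by the active constraints span the columns of $E$. So there is $C\subset E\setminus H$ such that $|v'_i|\le R$ on $C$, and $B\cup C$ is a basis of $E$ for every basis $B$ of $H$.

Write $v=\sum_j\mu_jv^j$ as a convex combination, where $v^j\in L$ is bounded by $R$ on a basis $B_j$ of $H$. Let $w^j\in L$ agree with $v^j$ on $B_j$ and with $v'$ on $C$. Then $w^j\in Q(E,R)$. The sum $\sum_j\mu_jw^j$ agrees with $v'$ on $H\cup C$, hence on $E$. Thus $v'\in Q(E,R)$ for every vertex, and so $v\in Q(E,R)$, a contradiction. ∎

## 3. THE BEHAVIOR OF THE ITERATES

**DEFINITION 3.1.** Positive stepsizes are *admissible* if, with $h_{-1}=0$,

$$h_{k-1}\le h_k\le\max\{(1+\gamma)h_{k-1},\ \alpha/\|f(x^k)\|\}.$$

Rule (1.4) takes the largest admissible step. Throughout this section the stepsizes are admissible. We use the constants

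$$\Xi=K^2,\qquad\delta=K^{-8},\qquad G=K^{11},$$

and the fact that $K\ge200$. For $\lambda\ge0$ put

$$\Phi_k(\lambda)=\sum_{j<k}\log(1+h_j\lambda),\qquad a_k(\lambda)=\lambda\Phi_k'(\lambda)=\sum_{j<k}\frac{h_j\lambda}{1+h_j\lambda}.$$

Both functions are concave and nondecreasing in $\lambda$ and vanish at $0$, and $a_k\le\Phi_k$. For $0\le\lambda<\lambda'$,

$$\Phi_k(\lambda')-\Phi_k(\lambda)\ge(1-\lambda/\lambda')\,a_k(\lambda'),\qquad \Phi_k(\lambda')-\Phi_k(\lambda)\ge a_k(\lambda)\log(\lambda'/\lambda),\tag{3.1}$$

the second inequality being for $\lambda>0$. Our aim is the estimate

$$|\xi_i^k|\le\Xi+\tfrac{\delta}{4}a_k(u_i),\qquad\text{where }\ \xi_i^k=\log(nx_i^k)+\Phi_k(u_i).\tag{3.2}$$

Let $(H_k)$ be the statement that $x^0,\dots,x^k$ exist, lie in $P^\circ$ and satisfy (3.2). Since $\xi^0=0$, $(H_0)$ holds.

Arrange the distinct values of $u$ in increasing order, and cut between consecutive values $\lambda<\lambda'$ whenever $\lambda\le(1-\delta)\lambda'$. This divides $[n]$ into *clusters* $C_0=E_0,C_1,\dots,C_\nu$. Let $\Lambda_p$ be the largest value of $u$ on $C_p$, and let $E_p=C_0\cup\dots\cup C_p$. Write $i\prec j$ if the cluster of $i$ precedes that of $j$. Then

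$$(1-n\delta)\Lambda_p\le u_i\le\Lambda_p\ \ (i\in C_p),\qquad u_i\le(1-\delta)u_j\ \ (i\prec j).$$

In particular, $a_k(\Lambda_p)\le2a_k(u_i)$ for $i\in C_p$.

We call $C_p$ and its elements *old* at time $k$ if $a_k(\Lambda_p)\ge G$, and *young* otherwise. An old cluster stays old, and all clusters after it are old. The cluster $C_0$ is always young.

When the time $k$ is fixed we often omit it, and we write

$$t_i=1+hu_i,\qquad\pi_i=hu_i/t_i.$$

Under $(H_k)$, (3.1) and (3.2) give

$$\log(x_j/x_i)\le2\Xi-\tfrac12\bigl(\Phi(u_j)-\Phi(u_i)\bigr)\qquad(i\prec j).\tag{3.3}$$

**LEMMA 3.2.** *Assume $(H_k)$. Then at time $k$:*

(i) $g_k\le\exp(2\Xi)\|f(x^k)\|$ *and* $h_kg_k\le\exp(2\Xi)$.

(ii) *If $C_p$ is young, then $h_k\Lambda_p\le\delta^2$.*

(iii) *If $i\prec j$ and $j$ is old, then $x_jt_j\le\delta^2x_it_i$. In particular, $x_j\le\delta^2x_i$.*

*Proof.* (i) On $E_0$ we have $x_i\ge\exp(-2\Xi)$, so Lemma 2.4 gives the first inequality. If $h_k\le\alpha/\|f(x^k)\|$, it follows that

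$$h_kg_k\le\alpha\exp(2\Xi).\tag{3.4}$$

Otherwise $k\ge1$ and $t_j\le2(1+h_{k-1}u_j)$. Since $\Phi_{k-1}\ge a_{k-1}\ge a_k-1$, (3.2) gives

$$\log(nx_jt_j)\le\Xi+2-\tfrac12a_k(u_j)\quad\text{for all }j.\tag{3.5}$$

As $h_kg_k\le\sum_jx_jt_j$, the second inequality holds in both cases.

(ii) We may assume $p\ge1$, and we use induction on $k$. The cluster was young at earlier times, so $h_l\Lambda_p\le1$ for $l<k$. Therefore

$$\Phi_k(\Lambda_p)\le\Lambda_p\sum_{l<k}h_l\le2a_k(\Lambda_p)<2G.$$

Let $j\le k$ be the last time at which $h_j\le\alpha/\|f(x^j)\|$; time $0$ has this property. If $u_i=\Lambda_p$, then (3.2) gives $x_i^j\ge\exp(-3G)$. By (3.4),

$$h_j\Lambda_p\le h_jg_j/x_i^j\le\alpha\exp(2\Xi+3G)\le\delta^2/2.$$

After time $j$ the stepsize grows by at most the factor $1+\gamma$ per step. Hence

$$h_k\Lambda_p\le h_j\Lambda_p+\gamma\Lambda_p\sum_{l<k}h_l\le\delta^2/2+2\gamma G\le\delta^2.$$

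(iii) We have $a(u_j)\ge G/2$. Suppose first that $a(u_i)\ge4$. By (3.1), the difference $\Phi(u_j)-\Phi(u_i)$ is at least $\delta G/2$, and also at least $4\log(u_j/u_i)\ge4\log(t_j/t_i)$. So (3.3) gives

$$\log\frac{x_jt_j}{x_it_i}\le2\Xi-\frac{\delta G}{8}\le\log\delta^2.$$

Suppose next that $a(u_i)<4$. Then $i$ is young, so $\Phi(u_i)\le2a(u_i)<8$ by (ii), and $x_i\ge\exp(-2\Xi)$. On the other hand, $x_jt_j\le\exp(-G/5)$. This follows from (3.5), or, when (3.4) holds, from $x_jt_j\le x_j+h_kg_k$ and (3.2). The conclusion follows. ∎

**LEMMA 3.3.** *Assume $(H_k)$. Then $x^{k+1}$ exists, lies in $P^\circ$, and satisfies $|\xi_i^{k+1}-\xi_i^k|\le1$. Moreover, there are $q^0,\dots,q^k\in L$ such that the vectors*

$$\eta^p(l)=\sum_{j<l}\omega_j^p\,q^j\in L,\qquad\omega_j^p=\frac1{1+\max\{\delta^2,h_j\Lambda_p\}},$$

*satisfy*

$$|\xi_i^l-\eta_i^p(l)|\le\delta K^{-2}\bigl(\Xi+a_l(u_i)\bigr)\qquad(i\in C_p,\ l\le k+1).\tag{3.6}$$

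*Proof.* We analyze step $k$; the same estimates hold for the earlier steps. Define $\hat u_i=\Lambda_p$ if $i$ lies in an old cluster $C_p$, and $\hat u_i=0$ if $i$ is young. For $p\ge1$ let $U_p=[n]\setminus E_{p-1}$.

*Step 1: the slacks.* Write $\sigma_i=1+hs_i=t_i(1+\rho_i)$, so that $\rho_i=-h(\Pi_xu)_i/t_i$. We split $u=(u-\hat u)+\hat u$.

By Lemma 2.1(i), the component $j$ of $u-\hat u$ contributes at most

$$\kappa\min\{1,x_j/x_i\}\,h|u_j-\hat u_j|/t_i$$

to $|\rho_i|$. If $j$ is young, this is at most $\kappa\delta^2$ by Lemma 3.2(ii). If $j$ is old and $i\prec j$, it is at most $\kappa\delta^2$ by Lemma 3.2(iii). In the remaining case the cluster of $j$ does not follow that of $i$, and it is at most $2\kappa n\delta\pi_i$.

Next, $\hat u=\sum b_pe_{U_p}$, where the sum is over the old clusters and $0<b_p\le\Lambda_p$. Since $x^*$ vanishes on $U_p$, we have $e_{U_p}=(x-x^*)_{U_p}/x$. Lemma 2.1(ii) gives

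$$|(\Pi_xe_{U_p})_i|\le(n\kappa)^2x_j/x_{i'}$$

for some $j\in U_p$ and $i'\in E_{p-1}$, with $i'=i$ if $i\in E_{p-1}$. In either case $t_{i'}\le t_i$, and $hb_p\le2t_j$. By Lemma 3.2(iii), each $p$ contributes at most $2(n\kappa)^2\delta^2$ to $|\rho_i|$. Altogether,

$$|\rho_i|\le K^2\delta\pi_i+K^3\delta^2\le2K^2\delta.\tag{3.7}$$

In particular $\sigma>0$, and Lemma 2.2 applies.

*Step 2: the correction $z$ is of second order.* Let $w=x/\sigma$ and $\zeta=z-e=\Pi_w(hs)$. Let $\tau=e+h\hat u$, and let $\tau_p$ denote its value on $C_p$. Since $|t_i/\tau_i-1|\le n\delta$, the numbers $\chi_i=\sigma_i/\tau_i-1$ satisfy $|\chi_i|\le3K^2\delta$. Direct expansion gives

$$w\,hs=x(1-1/\sigma)=x\varphi+hxs\,\psi-w\chi^2,\qquad\varphi=(1-1/\tau)^2,\quad\psi=1/\tau^2.$$

The last term contributes at most $9n\kappa K^4\delta^2$ to $|\zeta_i|$.

The vectors $\varphi$ and $\psi$ are constant on clusters, and equal $0$ and $1$, respectively, on the young ones. Therefore

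$$x\varphi+hxs\,\psi=hxs+\sum_{p\text{ old}}(y^p)_{U_p},\qquad y^p=(\varphi_p-\varphi_{p-1})(x-x^*)+(\psi_p-\psi_{p-1})hxs.$$

Both $hxs$ and $y^p$ belong to $\ker M$. In particular, the term $hxs$ contributes nothing to $\zeta$.

For $j\in U_p$ we have $\tau_{p-1}\le t_j$ and $h|s_j|\le2t_j$. Hence

$$|y^p_j|\le\frac{2x_j}{\tau_{p-1}}+\frac{2x_jt_j}{\tau_{p-1}^2}\le\frac{4x_jt_j}{\tau_{p-1}^2}.$$

For $i'\in E_{p-1}$ we have $w_{i'}\ge x_{i'}t_{i'}/(2\tau_{p-1}^2)$. By Lemmas 2.1(ii) and 3.2(iii), each $p$ contributes at most $8(n\kappa)^2\delta^2$ to $|\zeta_i|$. Thus

$$|\zeta_i|\le K^5\delta^2.\tag{3.8}$$

It follows that $x^{k+1}\in P^\circ$, and that

$$\xi_i^{k+1}-\xi_i^k=\log(1+\zeta_i)-\log(1+\rho_i)$$

has modulus at most $1$.

*Step 3: the error in one step.* Put $q=q^k=h\Pi_wu\in L$. Since $s-u\in L$, we have $q=\zeta-t\rho$. Hence

$$\zeta_i-\rho_i=q_i/t_i+\zeta_i\pi_i.$$

By (3.7) and (3.8), both $|\zeta_i-\rho_i|$ and $|q_i|/t_i$ are at most $3K^2\delta$. By the mean value theorem,

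$$|\xi_i^{k+1}-\xi_i^k-(\zeta_i-\rho_i)|\le2(K^2\delta\pi_i+K^5\delta^2)\,|\zeta_i-\rho_i|.$$

For $i\in C_p$ we also have $0\le1-t_i\omega_k^p\le\delta^2+2n\delta\pi_i$. We now bound $|\zeta_i-\rho_i|$ and $|q_i|/t_i$ by $3K^2\delta$ wherever they are multiplied by $\pi_i$. Elsewhere we use $|\zeta_i-\rho_i|\le|q_i|/t_i+\pi_i$. This gives

$$|\xi_i^{k+1}-\xi_i^k-\omega_k^pq_i|\le4K^5\delta^2\bigl(\pi_i+|q_i|/t_i\bigr).\tag{3.9}$$

*Step 4: summation.* By Lemma 2.1(i),

$$|q_i|/t_i\le\kappa\sum_j\min\{1,w_j/w_i\}\,hu_j/t_i.$$

A term with $u_j\le2u_i$ is at most $2\pi_i$. Let $u_j>2u_i$, so that $i\prec j$. The term is then at most $2\pi_jx_j/x_i$. It is also at most $2\pi_j$, because $hu_j\le1$ if $j$ is young and $x_j\le x_i$ if $j$ is old. Using (3.1) and (3.3), we obtain

$$|q_i|/t_i\le2n\kappa\pi_i+2\kappa\sum_j\pi_j\,\Psi(a_k(u_j)),\qquad\Psi(a)=\min\{1,\exp(2\Xi-a/4)\}.$$

Now $\pi_j=a_{k+1}(u_j)-a_k(u_j)\le1$, and $\Psi$ is nonincreasing. So the sum over time of $\pi_j\Psi(a_k(u_j))$ is at most

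$$\int_0^\infty\Psi(a-1)\,da=8\Xi+5\le9\Xi.$$

Summing (3.9) over the first $l$ steps therefore gives at most $K^6\delta^2(\Xi+a_l(u_i))$. This is (3.6). ∎

Call $p$ *closed* at time $l$ if $p=\nu$ or $C_{p+1}$ is old at time $l$. Put

$$R_p(l)=3\log K+\delta K^{-2}\bigl(\Xi+a_l(\Lambda_p)\bigr),$$

which is nondecreasing in $p$ and in $l$.

**LEMMA 3.4.** *Assume $(H_k)$. If $p$ is closed at a time $l\le k$, then $\eta^p(l)\in Q(E_p,R_p(l))$.*

*Proof.* We use induction on $p$. Let $v=\eta^p(l)$ and $R=R_p(l)$. We first find $H\subset E_p$ such that

$$v\in Q(H,R),\qquad|\xi_i^l-v_i|\le R-3\log K\quad(i\in E_p\setminus H).\tag{3.10}$$

Suppose that $C_p$ is young at time $l$. By Lemma 3.2(ii), the vectors $\eta^{p'}(l)$ with $p'\le p$ all coincide. So (3.6) gives (3.10) with $H=\emptyset$. This covers $p=0$.

Suppose that $C_p$ is old at time $l$. The ratios $r_j=\omega_j^p/\omega_j^{p-1}$ are positive, and they are nonincreasing in $j$ because $h_j$ is nondecreasing. They equal $1$ as long as $C_p$ is young; in particular $r_0=1$. Summation by parts gives

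$$\eta^p(l)=r_{l-1}\,\eta^{p-1}(l)+\sum_{j=1}^{l-1}(r_{j-1}-r_j)\,\eta^{p-1}(j).$$

This is a convex combination. It involves only times at which $C_p$ is old, that is, at which $p-1$ is closed. By the induction hypothesis and (3.6), (3.10) holds with $H=E_{p-1}$.

Assume now that $v\notin Q(E_p,R)$, and take $\ell$ from Lemma 2.6. Let $x=x^l$ and $\xi=\xi^l$. By (3.10), for $i\in E_p$,

$$\ell_i>0\Rightarrow\xi_i>3\log K,\qquad\ell_i<0\Rightarrow\xi_i<-3\log K.$$

Since $p$ is closed, Lemma 3.2(iii) gives $x_j\le\delta^2x_i$ for $i\in E_p$ and $j\notin E_p$. Also $\ell^Tx=\ell^Tx^*$, because $\ell\in L$.

Suppose that $\ell$ vanishes on $E_0$, so that $\ell^Tx=0$. By Lemma 2.3(b), there is $i$ with $\ell_i>0$ at which $u$ is least on the support of $\ell$. This $i$ lies in $E_p$, since the support meets $E_p$. Every $j$ with $\ell_j<0$ then satisfies $x_j\le K^{-6}x_i$, whether or not $j\in E_p$. Hence $\ell^Tx\ge(1-n\kappa K^{-6})x_i>0$, a contradiction.

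Suppose that $\ell$ does not vanish on $E_0$. If $\ell_i>0$ for some $i\in E_0$, then $nx_i>K^3$, which is impossible. So $\ell\le0$ on $E_0$, and $\ell^Tx^*\le-1/(n^2\kappa)$. But $x_j\le K^{-3}$ whenever $\ell_j<0$. Hence $\ell^Tx\ge-n\kappa K^{-3}>-1/(n^2\kappa)$, again a contradiction. ∎

**THEOREM 3.5.** *For every $c\notin L$ and all admissible stepsizes, the iterates (1.3) exist, lie in $P^\circ$ and satisfy (3.2). Consequently,*

$$\exp\bigl(-\Xi-\Phi_k(2u_i)\bigr)\le nx_i^k\le\exp\bigl(\Xi-\Phi_k(u_i/2)\bigr).\tag{3.11}$$

*Proof.* Assume $(H_k)$ and let $i\in C_{p'}$. Let $p\ge p'$ be the least index that is closed at time $k$. Either $p=p'$, or $C_p$ is young. In both cases

$$\eta^p(k)=\eta^{p'}(k),\qquad a_k(\Lambda_p)\le G+2a_k(u_i).$$

By Lemma 3.4, (2.1) and (3.6),

$$|\xi_i^k|\le(n\kappa+1)R_p(k)\le\frac K{50}\Bigl(3\log K+1+K+2\delta K^{-2}a_k(u_i)\Bigr)\le\frac\Xi2+\frac\delta4a_k(u_i).$$

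Lemma 3.3 now gives $(H_{k+1})$. The inequalities (3.11) follow from (3.2) and (3.1). ∎

By Lemmas 2.4 and 3.2(i), rule (1.4) satisfies $\alpha\le h_k\|f(x^k)\|\le K\exp(2\Xi)$. It is therefore of the form considered in [1].

## 4. THE NUMBER OF STEPS

Fix $0<\varepsilon<1$, and let $\lambda_1=\max_iu_i$. Let $\lambda_1>\dots>\lambda_r$ be the distinct values of $u$ that exceed $\varepsilon\lambda_1$, and put $\lambda_{r+1}=\varepsilon\lambda_1$. By Lemma 2.3, $r\le d$. Define

$$T(c,\varepsilon)=\sum_{l=1}^r\log_2\log_2\frac{2\lambda_l}{\lambda_{l+1}}.$$

**THEOREM 4.1.** *Let $c\notin L$. For all admissible stepsizes,*

$$N(c,\varepsilon)\ge T(c,\varepsilon)-3d\log_2K.$$

*For the stepsizes (1.4),*

$$N(c,\varepsilon)\le T(c,\varepsilon)+K^{41}.$$

*Proof.* Write $N=N(c,\varepsilon)$, and note that $\lambda_1/n\le g_0\le\lambda_1$.

*Upper bound.* Let $\Gamma=2K^{12}$ and $\mu_l=\lambda_l/2$. By (1.4), Lemma 2.4 and (3.11),

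$$1/h_k\le Kg_k/\alpha\le\exp(\Gamma)\,\max_\mu\ \mu\exp(-\Phi_k(\mu)),\tag{4.1}$$

where $\mu$ ranges over the numbers $u_i/2$. In particular, $h_k\mu_1\ge\exp(-\Gamma)$.

If $h_k\mu_{r+1}\ge\exp(\Gamma+1)$, Lemma 3.2(i) gives $g_k\le\varepsilon\lambda_1/n\le\varepsilon g_0$. Hence every $k<N$ satisfies one of the following conditions:

$$\exp(-\Gamma)\le h_k\mu_l<\exp(\Gamma+1)\quad\text{for some }l\le r+1;\tag{4.2}$$

$$h_k\mu_l\ge\exp(\Gamma+1)\ \text{ and }\ h_k\mu_{l+1}<\exp(-\Gamma)\quad\text{for some }l\le r.\tag{4.3}$$

Since $h_k\ge(1+\gamma)h_{k-1}$, for each $l$ at most $1+2(2\Gamma+1)/\gamma\le9K^{40}$ steps satisfy (4.2).

For fixed $l$, the steps satisfying (4.3) form an interval $k'\le k\le k''$. Put $y_k=\log(h_k\mu_l)$, and let $k'<k\le k''$. By (4.3), the maximum in (4.1) cannot be attained at a value $\mu\le\mu_{l+1}$. For $\mu\ge\mu_l$ we have

$$\mu\exp(-\Phi_k(\mu))\le\mu\prod_{k'\le j<k}(h_j\mu)^{-1}\le\mu_l\prod_{k'\le j<k}(h_j\mu_l)^{-1}.$$

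Thus $y_k\ge\sum_{k'\le j<k}y_j-\Gamma$. The right side is at least $1$ for $k=k'+1$, and it at least doubles at each step. So $y_k\ge2^{k-k'-1}$.

On the other hand, (4.3) gives $y_k<\log(\lambda_l/\lambda_{l+1})$. Hence the interval contains at most $2+\log_2\log_2(2\lambda_l/\lambda_{l+1})$ steps. In total,

$$N\le T+2n+9nK^{40}\le T+K^{41}.$$

*Lower bound.* We may assume that $N$ is finite. Fix $l\le r$ and put $S_k=\Phi_k(2\lambda_l)$. By (3.11),

$$g_k\ge\lambda_l\exp(-2\Xi-S_k).\tag{4.4}$$

If $h_k\le\alpha/\|f(x^k)\|$, then (3.4) and (4.4) give $2h_k\lambda_l\le\exp(S_k)$. Otherwise $h_k\le2h_{k-1}$. In both cases $\log(1+2h_k\lambda_l)\le S_k+1$, that is,

$$S_{k+1}+1\le2(S_k+1).\tag{4.5}$$

For each $l\le r$, let $k_l$ be the least $k$ such that $\Phi_k(2\lambda_l)>1$ or $k=N$. Put $k_{r+1}=N$. Then $1\le k_1\le\dots\le k_{r+1}$. Since $S_{k_l-1}\le1$, (4.5) gives

$$S_{k_{l+1}}+1\le2^{k_{l+1}-k_l+2}.$$

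We claim that $S_{k_{l+1}}\ge\log(\lambda_l/\lambda_{l+1})-2\Xi$. If $k_{l+1}=N$, this follows from (4.4) and $g_N\le\lambda_{r+1}\le\lambda_{l+1}$. Otherwise $2\lambda_{l+1}\sum_{j<k_{l+1}}h_j>1$, and the claim follows from $S_k\ge\log(1+2\lambda_l\sum_{j<k}h_j)$.

The two estimates give $\log_2(2\lambda_l/\lambda_{l+1})\le K^3\,2^{k_{l+1}-k_l}$. Taking logarithms and summing over $l$, we obtain $T\le N+3r\log_2K$. ∎

**THEOREM 4.2.** *For every $A$ as in (1.1) and every $0<\varepsilon<1$,*

$$\max_{c\notin L}T(c,\varepsilon)=d\log_2\Bigl(1+\frac{\log_2(1/\varepsilon)}d\Bigr).$$

*Hence (1.5) holds for the stepsizes (1.4).*

*Proof.* The numbers $\log_2(\lambda_l/\lambda_{l+1})$ add up to $\log_2(1/\varepsilon)$. By concavity,

$$T\le r\log_2\bigl(1+r^{-1}\log_2(1/\varepsilon)\bigr).$$

The right side increases with $r$, and $r\le d$.

For equality, take faces $F_0\subset F_1\subset\dots\subset F_d=P$ with $\dim F_j=j$. Let $I_j$ be the support of a relative interior point $p^j$ of $F_j$. These sets increase strictly, and $I_d=[n]$. Define

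$$c_i=0\ \text{ on } I_0,\qquad c_i=\varepsilon^{(d-j)/d}\ \text{ on } I_j\setminus I_{j-1}.$$

Then $c$ has property (a) of Lemma 2.3, with $x^*=p^0$. Let $0\ne\ell\in L$ vanish on $I_0$, and let $j$ be the least index such that $\ell$ does not vanish on $I_j$. Since $\ell^Tp^j=\ell^Tp^0=0$, the vector $\ell$ takes both signs on $I_j\setminus I_{j-1}$. This is property (b).

Hence $u=c$ and $r=d$, and all the ratios $\lambda_l/\lambda_{l+1}$ equal $\varepsilon^{-1/d}$. ∎

**REMARK 4.3.** The assignment problem has the form (1.1) with $\kappa=1$, once doubly stochastic matrices are scaled to have total sum $1$. For integer costs of modulus at most $C$ we have $g_0\le2C$, and every nonoptimal vertex has gap at least $n^{-1/2}$. Take $\varepsilon=1/(4C\sqrt n)$. Then after at most $d\log_2\log_2(8C\sqrt n)+(100n)^{41}$ steps with rule (1.4), every decomposition of the iterate into vertices contains an optimal assignment.

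**REMARK 4.4.** No comparable bound holds for the explicit Euler scheme with positive iterates. Take the simplex in $\mathbb R^3$ and $c=(0,4\varepsilon,1)$, with $\varepsilon<1/8$. The scheme is $x_i^+=x_i(1-h(c_i-g))$, and $g$ decreases from $g_0\le1/2$. Positivity of $x_3^+$ forces $h<2$, so $x_2^+\ge(1-8\varepsilon)x_2$. Reaching $g\le\varepsilon g_0$ therefore takes at least $1/(13\varepsilon)$ steps.

## 5. A LOWER BOUND FOR ARBITRARY STEPSIZES

We now drop admissibility and show that some polynomial dependence on $n$ is unavoidable, even for fixed $\kappa$ and $\varepsilon$. The result concerns the iteration (1.3) itself. It does not cover runs that leave the positive orthant, or the modified first steps used in the experiments of [1].

**THEOREM 5.1.** *For every positive multiple $d$ of $4$ there is a problem (1.1) with $n=d(2560d+2)$, $\kappa=8$ and a unique nondegenerate minimizer that has the following property. For all positive stepsizes for which the iterates (1.3) lie in $P^\circ$,*

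$$N(c,1/60)>d/4\ge\sqrt n/210.$$

*Proof.* Divide $[n]$ into $d$ blocks of equal size. Let $v^i$ be supported on the $i$th block, with one component $-1$, one component $1$, and $1280d$ components equal to each of $1/8$ and $-1/8$. Let the rows of $A$ be a basis of the orthogonal complement of $e,v^1,\dots,v^d$. Then

$$P=\Bigl\{\tfrac1n\Bigl(e+\sum_i\theta_iv^i\Bigr):\ |\theta_i|\le1\Bigr\},$$

and we may take $\kappa=8$.

Let $c$ equal $i/d$ at the index where $v^i$ equals $-1$, and zero elsewhere. The gap is $\sum_ii(1-\theta_i)/(nd)$. The unique minimizer has exactly $d=n-m-1$ zero components, so it is nondegenerate in the sense of [1].

For $v\in\ker M$ we have $v^T(f/x)=-v^Tc$. In the coordinates $\theta$ the system $\dot x=f(x)$ therefore decouples:

$$\dot\theta_i=\frac{i/d}{H(\theta_i)},\qquad H(\theta)=\frac2{1-\theta^2}+\frac{2560d}{64-\theta^2}.$$

The scheme (1.3) commutes with affine changes of coordinates. So after $k$ steps $\theta_i=\theta^k(i/d)$, where $\theta^0(\lambda)=0$ and

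$$\theta^{k+1}=\theta^k+\Delta_k,\qquad\Delta_k=\Bigl(\frac{H(\theta^k)}{h_k\lambda}+\frac{H'(\theta^k)}{H(\theta^k)}\Bigr)^{-1}.\tag{5.1}$$

We fix the stepsizes and regard $\lambda>0$ as a continuous variable. For $0\le\theta<1$ and $w=1-\theta$, partial fractions give

$$H\ge40d,\qquad0\le H'\le H/7+w^{-2},\qquad0\le H''\le2H/49+4w^{-3}.\tag{5.2}$$

In particular, $\Delta_k>0$ as long as $\theta^k<1$.

We first show that

$$\theta^k\le1-\frac1d\ \text{ and }\ \theta^{k+1}\le1\quad\Longrightarrow\quad\lambda\frac{\partial\theta^{k+1}}{\partial\lambda}\ge\frac{\theta^{k+1}}2,\tag{5.3}$$

where the earlier iterates are understood to lie in $[0,1)$. For $j\le k$ let $w_j=1-\theta^j$, so that $\Delta_j\le w_j\le1$. Put

$$\beta_j=\Delta_j\frac{H'(\theta^j)}{H(\theta^j)}+\Delta_j^2\frac{H''(\theta^j)}{H(\theta^j)}.$$

By (5.2), $\beta_j\le\Delta_j\bigl(\tfrac15+1/(8dw_j^2)\bigr)$. We have $\Delta_j/w_j^2\le1/w_{j+1}-1/w_j$ for $j<k$, and $\Delta_k/w_k^2\le1/w_k\le d$. Hence

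$$\sum_{j\le k}\beta_j\le\frac15+\frac14<\frac12.$$

Regard $\Delta_j$ as a function of $\theta^j$ and $\lambda$. Since $\Delta_jH/(h_j\lambda)\le1$, its partial derivatives satisfy

$$\frac{\partial\Delta_j}{\partial\theta^j}\ge-\beta_j,\qquad\lambda\frac{\partial\Delta_j}{\partial\lambda}=\Delta_j\Bigl(1-\Delta_j\frac{H'}H\Bigr)\ge(1-\beta_j)\Delta_j.$$

So $Y_j=\lambda\,\partial\theta^j/\partial\lambda$ satisfies $Y_0=0$ and $Y_{j+1}\ge(1-\beta_j)(Y_j+\Delta_j)$. This gives $Y_{k+1}\ge\frac12\sum_{j\le k}\Delta_j$, which is (5.3).

Next we prove by induction, for $k\le d/4$, that

$$\theta^k(\lambda)\le1-1/d\quad\text{for }0<\lambda\le1-2k/d.$$

This is clear for $k=0$. Assume it for some $k<d/4$, and put $\bar\lambda=1-2k/d$. This number is the cost of one of the blocks, so positivity of $x^{k+1}$ gives $\theta^{k+1}(\bar\lambda)<1$.

The function $\theta^{k+1}$ is smooth on $(0,\bar\lambda]$. By (5.3), its derivative is positive wherever it equals $1$. It is therefore less than $1$ on the whole interval. Integrating (5.3) gives

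$$\theta^{k+1}(\lambda)\le(\lambda/\bar\lambda)^{1/2}\qquad(0<\lambda\le\bar\lambda).\tag{5.4}$$

For $\lambda\le\bar\lambda-2/d$ the right side is at most $1-1/d$, which completes the induction.

Finally, $\bar\lambda\ge1/2$ in (5.4). So for $k\le d/4$ and $i\le d/4$ we have $\theta^k(i/d)\le2^{-1/2}$. Therefore

$$\frac{g_k}{g_0}\ge(1-2^{-1/2})\,\frac{\sum_{i\le d/4}i}{\sum_{i\le d}i}\ge\frac{1-2^{-1/2}}{16}>\frac1{60}\qquad(k\le d/4).\qquad∎$$
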